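# A Short Proof of the Oracle Inequality for Factorisable Multivariate Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Härdle and Yuan (2015) state a nonasymptotic error bound for nuclear norm penalised multivariate quantile regression. They assume i.i.d. data with conditionally independent responses, eigenvalue bounds for the covariates, Lipschitz conditional densities bounded below at the quantile, and a restricted nonlinearity condition. The penalty must be at least twice the spectral norm of the score and must satisfy a growth condition. We give a short proof under the same hypotheses, with explicit constants. Its main step is an elementary contraction lemma, which compares the fluctuation of the check loss with twice the score itself. The hypothesis on the penalty therefore controls this fluctuation, and the proof of the theorem needs no estimate of an empirical process over a cone, no matrix Bernstein inequality and no covering argument.

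**Keywords:** multivariate quantile regression, nuclear norm, oracle inequality, contraction principle.

**JEL:** C13, C38, C55.

## 1. Introduction

When many quantities are monitored together, such as the returns of financial firms or the temperatures at a network of stations, their conditional quantiles often move with a few common factors. Chao, Härdle and Yuan (2015), henceforth CHY, describe this by a coefficient matrix of low rank. They estimate it by minimising the check loss plus $\lambda$ times the nuclear norm. Their main result, Theorem 4.1, is an oracle inequality for this estimator.

The customary proof of such a result treats two random objects separately:

- The score. The hypothesis on $\lambda$ controls it, and this confines the estimation error to a cone.
- The empirical process of the loss over that cone. It needs its own estimate, which is the laborious part.

We show that the hypothesis on $\lambda$ takes care of both. The check function at level $\tau$ has slopes in $[\tau-1,\tau]$. The expected excess loss has an even minorant whose slopes lie in the same interval. The minorant minus the observed excess loss is thus a random function with nonpositive mean and slopes in $[2(\tau-1),2\tau]$. The worst such function turns out to be linear, with a centred slope equal to one of the two endpoints. Up to sign, this slope is distributed as twice the score of one observation.

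The paper contains the following.

1. A contraction lemma for random functions with slopes in an asymmetric interval, proved in a few lines (Lemma 3.1).
2. A complete proof of the oracle inequality under the assumptions and growth condition of CHY (Theorem 3.1). It holds on one event for all admissible $\lambda$, and the failure probability $9(p+m)^{-2}+\gamma_n$ becomes $4(p+m)^{-2}+\gamma_n$.
3. The resulting rates for an explicit $\lambda$ (Corollary 3.1).

The proof of the theorem quotes three textbook facts, each once: Talagrand's convex distance inequality, Mirsky's inequality and symmetrization in expectation. It uses no lemma of CHY. This matters, because their empirical process bound, Lemma 4.3, fails as printed (Remark 3.2). Remark 3.1 matches our statements with theirs, including two misprints and their unspecified universal constant.

### 1.1. Related work

For low rank mean regression, Negahban and Wainwright (2011) obtain an error bound proportional to $\lambda$ once $\lambda$ exceeds twice the norm of the score. CHY pass to quantiles by adapting the convexity argument and the restricted nonlinearity constant of Belloni and Chernozhukov (2011). We keep both devices.

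The closest other result is in the later version of their paper (Chao, Härdle and Yuan; 2021, Theorem 3.2 of the arXiv text), which also allows for optimisation error. It estimates the empirical process by matrix concentration. It assumes in addition a bound on the norm of the covariates, restricts $\lambda$ to an interval, and has an extra factor $\sqrt{\log p+\log m}$ in the rate. Alquier, Cottet and Lecué (2019) give a general theory for Lipschitz losses with scalar responses and sub-Gaussian or bounded classes. Those assumptions are not available here.

Lemma 3.1 extends the contraction principle of Ledoux and Talagrand (1991, Theorem 4.12). Its proof combines their replacement of one term at a time with the chord bound of Hoeffding (1963). Khribch and Chérief-Abdellatif (2026) also obtain contraction without symmetrization, for centred coefficients dominated by a symmetric law. We need random functions and a skewed dominating law, and we have not found the lemma in this form.

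The remaining ingredients are borrowed. Subtracting a quadratic in place of localising follows Liang, Rakhlin and Sridharan (2015). Splitting the noise into a penalty part and a Euclidean part by concentration is in the spirit of Bellec, Lecué and Tsybakov (2018). The design is handled by a form of the small-ball method of Koltchinskii and Mendelson (2015), with the martingale of Yurinskii (1976) and the lower tail argument of Maurer (2003). Reducing the nuclear norm to singular values by Mirsky's inequality is familiar from Oymak and Hassibi (2010).

### 1.2. Organization of the paper

Section 2 recalls the model. Section 3 lists the assumptions, states the lemmas, and proves the theorem and its corollary. Appendix A proves the lemmas, and Appendix B states the quoted results.

### 1.3. Notations

The singular values of a matrix $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with extremes $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$. Its spectral, nuclear and Frobenius norms are $\|A\|$, $\|A\|_*$ and $\|A\|_F$, and its $j$th column is $A_{*j}$. We write $\langle A,B\rangle=\operatorname{tr}(AB^\top)$, $x_+=\max\{x,0\}$, and $e_k$ for the $k$th coordinate vector. Suprema of continuous functions may be taken over countable dense sets, so they are measurable.

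## 2. Factorisable multivariate quantile regression

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^m$ for $i=1,\dots,n$, and $\mathbf X$ is the matrix with rows $X_i^\top$. Fix $0<\tau<1$. The conditional $\tau$-quantile of $Y_{ij}$ is modelled as $X_i^\top\Gamma_{*j}$, where $\Gamma\in\mathbb R^{p\times m}$ has rank $r\ge1$. Let $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. For $\lambda>0$, the estimator $\widehat\Gamma$ is any minimiser of

$$
\widehat Q_\tau(S)+\lambda\|S\|_*,\qquad
\widehat Q_\tau(S)=\frac1{nm}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top S_{*j}).
$$

Put $u_{ij}=Y_{ij}-X_i^\top\Gamma_{*j}$ and $W_{ij}=\mathbf 1\{u_{ij}\le0\}-\tau$. The score is the subgradient $\nabla\widehat Q_\tau(\Gamma)=(nm)^{-1}\mathbf X^\top W$. Prediction error is measured by $\|\Delta\|_{L_2(\Pi)}^2=m^{-1}\mathbb E\|\Delta^\top X_1\|_2^2$.

Let $P_1$ and $P_2$ be the orthogonal projections on the column and row spaces of $\Gamma$. Define

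$$
\mathcal P^\perp(\Delta)=(I-P_1)\Delta(I-P_2),\qquad \mathcal P(\Delta)=\Delta-\mathcal P^\perp(\Delta),
$$

and the cone $\mathcal K=\{\Delta:\|\mathcal P^\perp(\Delta)\|_*\le3\|\mathcal P(\Delta)\|_*\}$.

## 3. Oracle inequalities

The following four assumptions are taken from CHY and are in force throughout.

**Assumption 3.1 (Sampling).** The pairs $(X_i,Y_i)$ are i.i.d. Given $X_i$, the variables $Y_{i1},\dots,Y_{im}$ are independent, with $\tau$-quantiles $X_i^\top\Gamma_{*j}$.

**Assumption 3.2 (Covariates).** The matrix $\Sigma=\mathbb EX_1X_1^\top$ is finite and positive definite. For a constant $c_2\ge1$ and $\widehat\Sigma=n^{-1}\mathbf X^\top\mathbf X$, the event $\Omega=\{\sigma_{\max}(\widehat\Sigma)\le c_2\sigma_{\max}(\Sigma)\}$ has probability at least $1-\gamma_n$.

CHY also bound $\sigma_{\min}(\widehat\Sigma)$ from below, which we do not need. The condition $c_2\ge1$ normalises their universal constant, which equals 9 in their Gaussian example.

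**Assumption 3.3 (Conditional densities).** Given $X_i$, each $u_{ij}$ has a density on $\mathbb R$ that is at least $\underline f>0$ at zero and whose derivative is at most $\bar f'$ in absolute value.

**Assumption 3.4 (Restricted nonlinearity).**

$$
\nu=\frac38\,\frac{\underline f}{\bar f'}\inf_{0\ne\Delta\in\mathcal K}\frac{\|\Delta\|_{L_2(\Pi)}^3}{m^{-1}\sum_j\mathbb E|X_1^\top\Delta_{*j}|^3}>0 .
$$

CHY also use the restricted eigenvalue $\beta$, the largest constant such that $\beta\|\mathcal P(\Delta)\|_F\le\|\Delta\|_{L_2(\Pi)}$ on $\mathcal K$. Since $\|\mathcal P(\Delta)\|_F\le\|\Delta\|_F$, we have $\beta\ge\sqrt{\sigma_{\min}(\Sigma)/m}$. Equality is attained at $\Delta=\delta v^\top$, where $\delta$ is a lowest eigenvector of $\Sigma$ and $v\ne0$ is in the row space of $\Gamma$. Their constant $\alpha$ is therefore

$$
\alpha=4\sqrt{2r}/\beta=4\sqrt{2rm/\sigma_{\min}(\Sigma)}.
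$$

It is convenient to remove the factors of $m$. Set

$$
d=p+m,\qquad \sigma=\sigma_{\min}(\Sigma),\qquad \mu=m\lambda,\qquad G=n^{-1}\mathbf X^\top W,\qquad R=4\sqrt m\,\nu,
$$

$$
s=\sqrt{c_2\sigma_{\max}(\Sigma)/n},\qquad \eta=4s\sqrt{\log d},\qquad \theta=\sqrt{\tau(1-\tau)\operatorname{tr}(\widehat\Sigma)/n}.
$$

For a matrix or vector $\Delta$ with $p$ rows, let $|\Delta|_\Sigma=\|\Sigma^{1/2}\Delta\|_F\ge\sqrt\sigma\|\Delta\|_F$. For $p\times m$ matrices, $|\Delta|_\Sigma=\sqrt m\|\Delta\|_{L_2(\Pi)}$.

Let $\phi$ be the even function determined by

$$
\phi(0)=\phi'(0)=0,\qquad \phi''(z)=(\underline f-\bar f'|z|)_+ .
$$

We shall compare the excess loss $L$ with a function $H$ of the design alone:

$$
L(\Delta)=m\{\widehat Q_\tau(\Gamma+\Delta)-\widehat Q_\tau(\Gamma)\},\qquad
H(\Delta)=\frac1n\sum_{i,j}\phi(X_i^\top\Delta_{*j}).
$$

The tool for the comparison is the following general lemma.

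**LEMMA 3.1 (Contraction).** Let $\kappa_-<0<\kappa_+$. Let $g_1,\dots,g_N:\mathbb R\to\mathbb R$ be independent random functions with all difference quotients in $[\kappa_-,\kappa_+]$, with $g_k(0)=0$, and with $\mathbb Eg_k(z)\le0$ for every $z$. Let $\xi_1,\dots,\xi_N$ be independent centred variables with values in $\{\kappa_-,\kappa_+\}$.

Let $A,z_1,\dots,z_N$ be real functions on a countable set such that $\sup_t\{A(t)+c\sum_k|z_k(t)|\}<\infty$ for all $c>0$. Then, for every convex nondecreasing $\Phi:\mathbb R\to\mathbb R$,

$$
\mathbb E\,\Phi\Big(\sup_t\Big\{A(t)+\sum_kg_k(z_k(t))\Big\}\Big)
\le\mathbb E\,\Phi\Big(\sup_t\Big\{A(t)+\sum_k\xi_kz_k(t)\Big\}\Big).
$$

The next lemma collects the properties of $\phi$. It is the only place where the density bounds and the definition of $\nu$ are used.

**LEMMA 3.2 (Minorant).** Let $\tau_0=\min\{\tau,1-\tau\}$.

(i) $\phi(z)\le\mathbb E[\rho_\tau(u_{ij}-z)-\rho_\tau(u_{ij})\mid X_i]$ and $|\phi'(z)|\le\tau_0$.

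(ii) $0\le\phi(z)\le\underline fz^2/2$, and $\phi(cz)\ge c^2\phi(z)$ for $0\le c\le1$.

(iii) $\mathbb E\phi(X_1^\top\delta)\ge\frac9{40}\underline fR^2$ for every $\delta\in\mathbb R^p$ with $|\delta|_\Sigma=R$.

These two lemmas bound $H-L$ in terms of a *lower* quantile of the score. Let $\mu_0$ be the smallest number such that $\mathbb P(2\|G\|\le\mu_0\mid\mathbf X)\ge d^{-2}$.

**LEMMA 3.3 (Responses).** Fix $\epsilon>0$ and a design $\mathbf X$ for which $\Omega$ holds. Then $2\theta\le\mu_0+\sqrt2\,\eta$. Moreover, with conditional probability at least $1-2d^{-2}$, we have $\mu_0\le2\|G\|$ and

$$
H(\Delta)\le L(\Delta)+\mu_0\|\Delta\|_*+\epsilon\|\Delta\|_F^2+\eta^2/\epsilon
\qquad\text{for all }\Delta. \tag{3.1}
$$

It remains to bound $H$ from below. This can be done one column at a time.

**LEMMA 3.4 (Design).** Suppose $\underline fR\sqrt\sigma\ge10\eta$. With probability at least $1-2d^{-2}$,

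$$
H(\Delta)\ge\frac9{40}\underline f|\Delta|_\Sigma^2-\Big(\sqrt{10}\,\theta+\frac\eta4\Big)\frac{|\Delta|_\Sigma}{\sqrt\sigma}
\qquad\text{whenever }|\Delta|_\Sigma\le R. \tag{3.2}
$$

We can now state and prove the oracle inequality.

**THEOREM 3.1.** Suppose Assumptions 3.1–3.4 hold. Fix $C\ge4\sqrt{c_2}$ and put

$$
t_\lambda=4C\,\frac{\alpha\sqrt{\sigma_{\max}(\Sigma)\log(p+m)}}{m\sqrt n\,\underline f}+4\lambda\frac{\alpha}{\underline f}.
$$

With probability at least $1-4(p+m)^{-2}-\gamma_n$, the following holds for every $\lambda>0$ that satisfies $\lambda\ge2\|\nabla\widehat Q_\tau(\Gamma)\|$ and the growth condition $t_\lambda<4\nu$:

$$
\|\widehat\Gamma-\Gamma\|_{L_2(\Pi)}\le t_\lambda,\qquad
\|\widehat\Gamma-\Gamma\|_F\le\sqrt{\frac m{\sigma_{\min}(\Sigma)}}\;t_\lambda,\qquad
\|\widehat\Gamma-\Gamma\|_*\le\alpha t_\lambda. \tag{3.3}
$$

*Proof of Theorem 3.1.* The conditions on $\lambda$ give $\mu\ge2\|G\|$ and

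$$
16\sqrt{2r}\,(\mu+\eta)\le\underline f\sqrt{m\sigma}\,t_\lambda<\underline fR\sqrt\sigma. \tag{3.4}
$$

We may thus assume $\underline fR\sqrt\sigma\ge10\eta$, since otherwise no $\lambda$ qualifies. Work on the intersection of $\Omega$ with the events of Lemmas 3.3 and 3.4, taking $\epsilon=\underline f\sigma/40$. This intersection has the stated probability and does not depend on $\lambda$. On it,

$$
\mu_0\le\mu,\qquad \sqrt{10}\,\theta+\eta/4\le1.6\mu_0+2.5\eta .
$$

Let $\widehat\Delta=\widehat\Gamma-\Gamma$, and let $\Delta$ lie on the segment from $0$ to $\widehat\Delta$. Write

$$
a=\sum_{k\le r}\sigma_k(\Delta)\le\sqrt r\|\Delta\|_F,\qquad b=\sum_{k>r}\sigma_k(\Delta).
$$

By convexity, the penalised objective at $\Gamma+\Delta$ is at most its value at $\Gamma$. Mirsky's inequality (B.2), applied to $\Gamma$ and $-\Delta$, gives $\|\Gamma+\Delta\|_*\ge\|\Gamma\|_*-a+b$. Hence

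$$
L(\Delta)\le\mu(a-b),\qquad\text{and so}\qquad L(\Delta)+\mu_0\|\Delta\|_*\le(\mu+\mu_0)a. \tag{3.5}
$$

We claim that

$$
|\widehat\Delta|_\Sigma<T:=\frac{y}{\underline f\sqrt\sigma},\qquad\text{where } y=\sqrt r\,(5\mu+13\mu_0+22.5\eta). \tag{3.6}
$$

Since $\mu_0\le\mu$ and $22.5<16\sqrt2$, (3.4) gives $T\le\sqrt m\,t_\lambda<R$. If the claim fails, choose $\Delta$ on the segment with $|\Delta|_\Sigma=T$, so that $\|\Delta\|_F\le T/\sqrt\sigma$. Then (3.2), (3.1) and (3.5) yield

$$
\frac9{40}\underline fT^2-(1.6\mu_0+2.5\eta)\frac T{\sqrt\sigma}
\le H(\Delta)\le
(\mu+\mu_0)\frac{\sqrt r\,T}{\sqrt\sigma}+\frac{\underline fT^2}{40}+\frac{40\eta^2}{\underline f\sigma}.
$$

Multiplying by $5\sqrt\sigma/T$ and rearranging, we get

$$
y\le5\sqrt r(\mu+\mu_0)+8\mu_0+12.5\eta+200\eta^2/y .
$$

The last term is less than $10\eta$, because $y>20\eta$. The right side is then less than $y$, a contradiction. This proves (3.6), and with it the first two bounds in (3.3).

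Finally take $\Delta=\widehat\Delta$. The subgradient inequality gives $L(\Delta)\ge\langle G,\Delta\rangle\ge-\mu(a+b)/2$. With (3.5) this implies $b\le3a$. Therefore $\|\widehat\Delta\|_*\le4\sqrt r\|\widehat\Delta\|_F\le\alpha t_\lambda$. ∎

No upper bound on the score has been needed so far. To choose $\lambda$ explicitly we use the standard one.

**LEMMA 3.5.** Given a design for which $\Omega$ holds, $\|G\|\le3s\sqrt d$ with conditional probability at least $1-8^{-d}$.

**COROLLARY 3.1.** Suppose Assumptions 3.1–3.4 hold. Let $K\ge6\sqrt{c_2}$, take $\lambda=\frac Km\sqrt{\sigma_{\max}(\Sigma)(p+m)/n}$, and assume

$$
b_n:=\frac{4\sqrt2\,K\sqrt r}{\underline f\sqrt m}\sqrt{\frac{\sigma_{\max}(\Sigma)}{\sigma_{\min}(\Sigma)}}
\left(\sqrt{\frac{\log(p+m)}n}+\sqrt{\frac{p+m}n}\right)<\nu .
$$

With probability at least $1-\gamma_n-4(p+m)^{-2}-8^{-(p+m)}$, the bounds (3.3) hold with $4b_n$ in place of $t_\lambda$. If $K\ge120\sqrt{c_2}$, they hold with $b_n$ in place of $t_\lambda$.

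*Proof of Corollary 3.1.* Intersect the event used in Theorem 3.1 with that of Lemma 3.5. There $2\|G\|\le6s\sqrt d\le\mu$. The theorem with $C=K$ has $t_\lambda=4b_n$, which gives the first assertion.

If $K\ge120\sqrt{c_2}$, then $\mu_0\le2\|G\|\le\mu/20$. Hence $5\mu+13\mu_0\le5.65\mu<4\sqrt2\,\mu$. Also $22.5\eta\le K\sqrt{\sigma_{\max}(\Sigma)\log d/n}$. Thus $T\le\sqrt m\,b_n$ in (3.6), and the three bounds follow as before. ∎

**REMARK 3.1 (Comparison with the statements of CHY).**

1. Their Theorem 4.1, with its growth condition (4.6), is the case
$$C=C_\tau=\Big(\sqrt{2\max\{\tau,1-\tau\}/C'}+2\Big)\sqrt{c_2},$$
where $C'$ is a universal constant whose value is not given. Every $C'\le1/4$ makes $C_\tau\ge4\sqrt{c_2}$, so their theorem holds for all these values. If $C'$ is the constant in the Hoeffding-type inequality of Vershynin (2012, Proposition 5.10), as their text suggests, then $C'\le1/4$ is automatic. To see this, apply the central limit theorem to a symmetric variable on $\{-1,0,1\}$ with variance $1/e$, whose squared sub-Gaussian norm is $1/(2e)$.

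2. We have corrected two misprints. Their (4.3) defines $\beta$ by an infimum, which would be zero, where a supremum is meant. The second term of their (4.8) has $\sigma_{\min}$ where their own derivation and their (4.16) give $\sqrt{\sigma_{\min}}$. The printed form is incompatible with rescaling the covariates.

3. Their Corollary 4.1 uses $K=8\sqrt{2c_2\max\{\tau,1-\tau\}\log8/C'}$, and $b_n$ is then at most the right side of their (4.15). Their constants are recovered as printed when $C'\le1/110$. For $1/110<C'\le1/4$ we obtain them up to a factor 4. This is the factor that direct substitution into their Theorem 4.1 produces in the leading term.

4. If their $\Sigma$ is read as the covariance matrix of uncentred covariates, use $\mathbb EX_1X_1^\top$ to define $|\cdot|_\Sigma$ and $\sigma$, and in Section A.4. Then $\beta=\sqrt{\sigma/m}$. Their assumptions force $p\ge2$, so interlacing gives $\sigma_{\min}(\Sigma)\le\sigma\le\sigma_{\max}(\Sigma)$, and the proof is unchanged. In the degenerate case $r=0$, the inequality $b\le3a$ alone gives $\widehat\Gamma=\Gamma$.

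**REMARK 3.2 (Lemma 4.3 of CHY).** Let $\mathcal A(t)$ be the supremum of $\sqrt n\,|L(\Delta)-\mathbb EL(\Delta)|/m$ over $\Delta\in\mathcal K$ with $\|\Delta\|_{L_2(\Pi)}\le t$. Take independent standard Gaussian covariates and errors, $\tau=1/2$, $\Gamma=e_1e_1^\top$, $p=m$ and $n$ large. That lemma then asserts, for any $t>0$, that $\mathcal A(t)/t$ is at most a universal multiple of $\sqrt{\log m/m}$ with high probability.

However, $\mathcal K$ contains $t\sqrt m\,\delta e_1^\top$ for every unit vector $\delta$. Almost surely $L(\Delta)=\langle G,\Delta\rangle$ near zero, while $\mathbb EL$ has zero gradient at zero. Hence

$$
\liminf_{t\downarrow0}\mathcal A(t)/t\ge\sqrt{n/m}\,\|G_{*1}\|_2 .
$$

Since $\sqrt n\,G_{*1}\sim N(0,I_p/4)$, the right side tends to $1/2$ in probability as $m\to\infty$. The lemma therefore fails for large $m$ and small $t$. The theorem survives because the missing term can be charged to $\lambda$, as in (3.1).

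## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 3.1

Take the $\xi_k$ independent of the $g_k$ and replace one term at a time, conditioning on the other terms and absorbing them into $A$. It suffices to treat $N=1$.

For $\kappa\in\{\kappa_-,\kappa_+\}$ put $S_\kappa=\sup_t\{A(t)+\kappa z(t)\}$. Choose the numbers $h$ and $z_0$ such that $S_\kappa=h+\kappa z_0$ for both values of $\kappa$. Given $t$, let $\kappa=\kappa_+$ if $z(t)\ge z_0$ and $\kappa=\kappa_-$ otherwise. The slope condition gives

$$
A(t)+g(z(t))\le A(t)+\kappa\{z(t)-z_0\}+g(z_0)\le h+g(z_0).
$$

The variable $g(z_0)$ lies between $\kappa_-z_0$ and $\kappa_+z_0$ and has nonpositive mean. On this interval, $x\mapsto\Phi(h+x)$ lies below its chord $\Lambda$, which is affine and nondecreasing (constant if $z_0=0$). Therefore

$$
\mathbb E\Phi(h+g(z_0))\le\Lambda(\mathbb Eg(z_0))\le\Lambda(0)=\mathbb E\Lambda(\xi z_0)=\mathbb E\Phi(S_\xi).\qquad∎
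$$

### A.2. Proof of Lemma 3.2

(i) Let $F$ be the conditional distribution function of $u_{ij}$, so that $F(0)=\tau$. The conditional expectation equals $q(z)=\int_0^z\{F(x)-\tau\}\,dx$. We have $q(0)=q'(0)=0$, and $q''\ge\phi''\ge0$ by Assumption 3.3. Thus $q\ge\phi$, and $\phi'(z)$ lies between $0$ and $q'(z)\in[-\tau,1-\tau]$. Since $\phi'$ is odd, $|\phi'|\le\tau_0$.

(ii) Both claims follow from Taylor's formula,

$$
\phi(z)=z^2\int_0^1(1-x)\,(\underline f-\bar f'x|z|)_+\,dx .
$$

(iii) Restricting this integral to $x\le1/2$ and dropping the positive part gives $\phi(z)\ge\frac38\underline fz^2-\frac1{12}\bar f'|z|^3$.

To bound the third moment, we find a matrix in $\mathcal K$ that is nearly concentrated in one column. Let $v$ be a unit vector in the row space of $\Gamma$ with $v_1\ge0$. Put $w=3e_1+v$ and $\Delta=\delta w^\top$. Then $\|\mathcal P^\perp(\Delta)\|_*\le3\|\delta\|_2$. Also $\mathcal P(\Delta)v=(1+3v_1)\delta$, so $\|\mathcal P(\Delta)\|_*\ge\|\delta\|_2$. Hence $\Delta\in\mathcal K$.

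Moreover $\|w\|_2^2\le w_1^2+1\le\frac{10}9w_1^2$, and $(10/9)^{3/2}<6/5$. The definition of $\nu$ gives

$$
R\le\frac{3\underline f}{2\bar f'}\cdot\frac{\|w\|_2^3R^3}{w_1^3\,\mathbb E|X_1^\top\delta|^3},
\qquad\text{so}\qquad
\bar f'\,\mathbb E|X_1^\top\delta|^3\le\frac95\underline fR^2 .
$$

The claim follows, since $\frac38-\frac1{12}\cdot\frac95=\frac9{40}$. ∎

### A.3. Proof of Lemma 3.3

All probabilities are conditional on $\mathbf X$. By the definition of $\mu_0$, we have $\mathbb P(2\|G\|<\mu_0)\le d^{-2}$.

The closed convex set $\{V\in\mathbb R^{n\times m}:2\|\mathbf X^\top V\|/n\le\mu_0\}$ contains $W$ with probability at least $d^{-2}$. Let $D$ be the Frobenius distance from $W$ to this set. Talagrand's inequality (B.1) gives

$$
\mathbb E\exp(D^2/4)\le d^2. \tag{A.1}
$$

Split $W$ into its nearest point in the set and a remainder. Since $\|\mathbf X\|/n\le s$ on $\Omega$,

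$$
2|\langle G,\Delta\rangle|\le\mu_0\|\Delta\|_*+2sD\|\Delta\|_F\qquad\text{for all }\Delta. \tag{A.2}
$$

In particular $2\|G_{*1}\|_2\le\mu_0+2sD$. Now $\mathbb E\|G_{*1}\|_2^2=\theta^2$, and $\mathbb ED^2\le8\log d$ by (A.1) and Jensen's inequality. Taking $L_2$ norms gives $2\theta\le\mu_0+\sqrt2\,\eta$.

Next, put

$$
g_{ij}(z)=\phi(z)-\rho_\tau(u_{ij}-z)+\rho_\tau(u_{ij}).
$$

These functions are independent and vanish at zero. By Lemma 3.2(i), they have nonpositive mean and slopes in $[2(\tau-1),2\tau]$. Lemma 3.1 therefore applies with $z_{ij}(\Delta)=X_i^\top\Delta_{*j}$ and $\xi_{ij}=-2W_{ij}$. After division by $n$, it gives $\mathbb E\Phi(Z)\le\mathbb E\Phi(Z')$ for convex nondecreasing $\Phi$, where

$$
\begin{aligned}
Z&=\sup_\Delta\{H(\Delta)-L(\Delta)-\mu_0\|\Delta\|_*-\epsilon\|\Delta\|_F^2\},\\
Z'&=\sup_\Delta\{-2\langle G,\Delta\rangle-\mu_0\|\Delta\|_*-\epsilon\|\Delta\|_F^2\}.
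\end{aligned}
$$

By (A.2), $Z'\le s^2D^2/\epsilon$. Hence $\mathbb E\exp\{\epsilon Z/(4s^2)\}\le d^2$ by (A.1). Markov's inequality shows that $Z\le16s^2\log d/\epsilon=\eta^2/\epsilon$ outside an event of probability at most $d^{-2}$. This is (3.1). ∎

### A.4. Proof of Lemma 3.4

Put $\ell=\sqrt{\log d/n}$. Since $c_2\ge1$, we have $\ell\le\eta/(4\sqrt\sigma)\le\underline fR/40$.

*A lower tail bound.* Let $J=\min_g\sum_ig(X_i)$, where $g$ ranges over a compact, continuously parametrised family of nonnegative functions with $\mathbb Eg(X_1)^2\le R^2/4$. We claim that

$$
\mathbb P(J<\mathbb EJ-nR\ell)\le d^{-2}. \tag{A.3}
$$

Let $J_i$ be the same minimum with the $i$th term omitted. Then $0\le J-J_i\le g(X_i)$, where $g$ attains $J_i$ and does not depend on $X_i$. Write $\mathbb E_i$ for expectation given $X_1,\dots,X_i$, and put $V_i=\mathbb E_i(J-J_i)\ge0$. Then $\mathbb E_{i-1}V_i^2\le R^2/4$. Since $\mathbb E_iJ_i=\mathbb E_{i-1}J_i$, we also have $J-\mathbb EJ=\sum_i(V_i-\mathbb E_{i-1}V_i)$.

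The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, for $c>0$,

$$
\mathbb E_{i-1}\exp\{-c(V_i-\mathbb E_{i-1}V_i)\}\le\exp(c^2R^2/8).
$$

Iterate this and apply Markov's inequality with $c=4\ell/R$. The probability in (A.3) is at most $e^{-2n\ell^2}=d^{-2}$.

*One column.* Take $J=\min_{|\delta|_\Sigma=R}\sum_i\phi(X_i^\top\delta)$. The bound (A.3) applies because $0\le\phi(z)\le|z|/2$. Let $\varepsilon_i$ be independent random signs. Use Lemma 3.2(iii), symmetrization (B.3), and Lemma 3.1 with $g_i=\varepsilon_i\phi$ conditionally on the design. This gives

$$
\frac{\mathbb EJ}n\ge\frac9{40}\underline fR^2-\frac{2\tau_0R}n\,\mathbb E\Big\|\sum_i\varepsilon_i\Sigma^{-1/2}X_i\Big\|_2
\ge\frac9{40}\underline fR^2-2\tau_0R\sqrt{\frac pn}. \tag{A.4}
$$

*The trace.* Apply (A.3) also to the single function $g(x)=p^{-1}\sum_k\phi(Rx_k/\sqrt{\Sigma_{kk}})$. By Lemma 3.2, its mean is at least $\frac9{40}\underline fR^2$, its second moment is at most $R^2/4$, and $g(x)\le\underline fR^2\|x\|_2^2/(2p\sigma)$. Outside an event of probability at most $d^{-2}$,

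$$
\frac{\underline fR^2\operatorname{tr}(\widehat\Sigma)}{2p\sigma}\ge\frac9{40}\underline fR^2-R\ell\ge\frac15\underline fR^2 .
$$

Thus $p\sigma\le\frac52\operatorname{tr}(\widehat\Sigma)$. As $\tau_0^2\le\tau(1-\tau)$, this gives $2\tau_0\sqrt{p/n}\le\sqrt{10}\,\theta/\sqrt\sigma$. Together with (A.3) and (A.4), we obtain with probability at least $1-2d^{-2}$ that

$$
\frac Jn\ge\frac9{40}\underline fR^2-\Big(\sqrt{10}\,\theta+\frac\eta4\Big)\frac R{\sqrt\sigma}.
$$

*Summing the columns.* If $|\Delta|_\Sigma\le R$, then every column satisfies $|\Delta_{*j}|_\Sigma\le R$. Lemma 3.2(ii) gives

$$
H(\Delta)\ge\sum_j\frac{|\Delta_{*j}|_\Sigma^2}{R^2}\cdot\frac Jn=\frac{|\Delta|_\Sigma^2}{R^2}\cdot\frac Jn .
$$

Since $|\Delta|_\Sigma^2/R\le|\Delta|_\Sigma$, (3.2) follows. ∎

### A.5. Proof of Lemma 3.5

For unit vectors $x$ and $w$, the variable $x^\top Gw$ is conditionally a sum of independent centred terms. The squared lengths of their ranges sum to at most $s^2$. By (B.4), it exceeds $\frac32s\sqrt d$ with probability at most $e^{-9d/2}$. A union bound over the nets in (B.5) gives

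$$
\mathbb P(\|G\|>3s\sqrt d\mid\mathbf X)\le9^de^{-9d/2}\le8^{-d}.\qquad∎
$$

## Appendix B. Auxiliary results

The last two results are used only for Lemma 3.5.

**(B.1)** (Talagrand; 1995, Theorem 4.1.1; see also Maurey; 1991.) Let $W$ have independent coordinates, each confined to an interval of length one. If $\mathcal C$ is closed and convex and $\mathbb P(W\in\mathcal C)>0$, then the Euclidean distance satisfies $\mathbb E\exp\{\operatorname{dist}(W,\mathcal C)^2/4\}\le1/\mathbb P(W\in\mathcal C)$.

**(B.2)** (Mirsky; 1960.) For matrices of equal size, $\sum_k|\sigma_k(A)-\sigma_k(B)|\le\|A-B\|_*$.

**(B.3)** (Boucheron, Lugosi and Massart; 2013, Chapter 11.) Let the $X_i$ be i.i.d. and let $\varepsilon_i$ be independent uniform signs, independent of them. For a countable class of functions with an integrable envelope,

$$
\mathbb E\sup_g\sum_i\{\mathbb Eg(X_i)-g(X_i)\}\le2\,\mathbb E\sup_g\sum_i\varepsilon_ig(X_i).
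$$

**(B.4)** (Hoeffding; 1963.) A sum of independent centred variables with ranges of lengths $l_k$ exceeds $x>0$ with probability at most $\exp(-2x^2/\sum_kl_k^2)$.

**(B.5)** (Vershynin; 2018, Sections 4.2 and 4.4.) There are sets of at most $9^p$ unit vectors $x\in\mathbb R^p$ and at most $9^m$ unit vectors $w\in\mathbb R^m$ such that $\|A\|\le2\max_{x,w}x^\top Aw$ for every $A\in\mathbb R^{p\times m}$.
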